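# Online Decoding of Markov Models When Uncertainty Can Increase

Claude

*Autonomous unpublished manuscript*

## Abstract

An online decoder for a linear-chain Markov model must decide how long to hold each label. The Online Step rule of Narasimhan, Viola and Shilman emits a label once its uncertainty falls below the latency cost it has accumulated. The rule is known to be 2-competitive with the best emission time in hindsight, provided that uncertainty never increases. Without this assumption, no deterministic rule has a bounded ratio on an individual label.

We show that over a whole stream the assumption is unnecessary. Suppose that uncertainty is computed from a single Viterbi recursion, without restarts, and vanishes when the input ends. Then for every model, input and rank $i$, the $i$-th largest label cost of Online Step is at most 4 times the $i$-th largest hindsight cost. No deterministic decoder improves the factor 4, even for $i=1$ and two states. For deterministic decoders that emit whole windows, the optimal total-cost ratio against the best segmentation is $3+2\sqrt2$. If labels may be emitted in any order, the optimal total-cost ratio lies between $1/(2\ln 2-1)>2.588$ and $e<2.719$. As in the original analysis, all ratios allow an additive constant number of latency steps per label.

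## 1. Introduction

Many sequence labeling tasks, such as transcription, fraud monitoring and information extraction, have to be carried out while the input is still arriving. The Viterbi algorithm may not settle a label until much later. A streaming decoder must therefore weigh the risk of a wrong label against the cost of waiting.

Narasimhan et al. (2006) formalized this tradeoff. They compute an uncertainty $M_T(t)$ for label $t$ at time $T$ from the Viterbi back pointers, and charge $M_T(t)+\lambda(T-t)$ for emitting the label at that time. Their Online Step algorithm applies the break-even rule of ski rental (Karlin et al., 1988). They prove that it is 2-competitive when $M_T(t)$ decreases in $T$. However, a surprising observation can reopen a label that looked settled. They report that the assumption holds for over 98% of their examples, while Garg and Pichkhadze (2019) object that it fails in applications such as genome data.

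Other work on online decoding uses different objectives. Garg and Pichkhadze (2019) fix the latency and approximate the path score. Šrámek et al. (2007) analyze lossless decoding of random inputs for symmetric two-state models. The closest relaxation of monotonicity that we know is due to Ma and Tzamos (2023). They obtain ratios $2$ and $e/(e-1)$ for a single stopping decision whose price is a supermartingale, measured against the best online rule that knows the distribution.

Related problems have also been studied outside decoding. Bienkowski (2010) treats ski rental with a fluctuating rent. In acknowledgment and batching problems (Dooly et al., 2001; Bhimaraju et al., 2023), the price of a given batch does not change while it waits. Hsu and Tseng (2025) let the price change without showing it to the algorithm, and obtain a ratio linear in the price range.

In this paper, we ask whether Online Step needs any assumption on the input when it is judged on the whole stream. The back pointers form a forest, so at any fixed time an older label is at least as certain as a newer one. We show that this monotonicity in position can replace monotonicity in time: whenever Online Step holds a label for long, the label halfway through the wait is expensive even in hindsight. The resulting ratios are listed below. To our knowledge, they are the first constant ratios for this objective on arbitrary inputs.

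| Decoders | Criterion | Upper bound | Lower bound |
|---|---|---|---|
| Online Step | total cost | $4$ | $4$ |
| All deterministic | maximum cost | $4$, by Online Step | $4$ |
| Deterministic, whole windows | total cost, against the best segmentation | $3+2\sqrt2$ | $3+2\sqrt2$ |
| Randomized, any order | total cost | $e$, also approached deterministically | $1/(2\ln2-1)$ |

## 2. Preliminaries and Notation

Let $S$ be a finite set of states. At each time $T=1,\dots,N$, the decoder receives the next potential $\phi_T$ and performs one step of the Viterbi recursion. This yields back pointers $\mathsf{Prev}_T:S\to S$ for $T\ge2$. Let $\mathsf{Anc}_T(t,b)$ be the state at time $t\le T$ reached by following back pointers from state $b$ at time $T$.

Let $\mathsf P_T$ be a distribution on $S$ computed from the input up to time $T$, such as the filtering distribution or the normalized Viterbi scores. Our upper bounds hold for any choice. The decoder learns $N$ only at time $N$. The Viterbi path is then known, so we take $\mathsf P_N$ to be the point mass on its last state.

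### 2.1. Uncertainty along the Back Pointers

Following Narasimhan et al. (2006), define

$$\tilde{\mathsf P}_T(t,a)=\sum_{b:\ \mathsf{Anc}_T(t,b)=a}\mathsf P_T(b).$$

They suggest three uncertainty measures $M_T(t)$: the classification error $1-\max_a\tilde{\mathsf P}_T(t,a)$, the entropy of $\tilde{\mathsf P}_T(t,\cdot)$, and the indicator that this distribution is not a point mass. Any of the three may be used below. In each case $M_N(t)=0$.

**Lemma 1.** *For fixed $T$, the measure $M_T(t)$ is nondecreasing in $t$. So is $1-\tilde{\mathsf P}_T(t,\mathsf{Anc}_T(t,b))$, for each $b\in S$.*

*Proof.* We have $\mathsf{Anc}_T(t,b)=\mathsf{Prev}_{t+1}(\mathsf{Anc}_T(t+1,b))$. Hence $\tilde{\mathsf P}_T(t,\cdot)$ is obtained from $\tilde{\mathsf P}_T(t+1,\cdot)$ by merging the states that share a back pointer. Each state's parent has at least the mass of that state. Merging cannot lower the largest mass, raise the entropy or enlarge the support. □

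This is the measure defined in the text of the original paper. The pseudocode in its Figure 4 also restarts the recursion from each emitted label. Restarting gives a different measure, which our results do not cover. Without restarts, the outputs are estimates of the individual Viterbi labels, and they need not form a feasible path if some transitions are forbidden.

### 2.2. Costs and Competitive Ratios

Fix $\lambda>0$. We divide all costs by $\lambda$, so that one step of latency costs 1. The cost of emitting label $t$ at time $T$, and the hindsight cost of the label, are

$$f_t(T)=\frac{M_T(t)}{\lambda}+(T-t),\qquad c(t)=\min_{t\le T\le N}f_t(T).$$

A decoder chooses online a delay $d(t)\in\{0,\dots,N-t\}$ for each label and pays $F(t)=f_t(t+d(t))$. We write $F_{(i)}$ and $c_{(i)}$ for the $i$-th largest values of $F$ and $c$.

A decoder may depend on $\lambda$. It is *$R$-competitive for total cost* if there is a constant $K$ such that, for every $\lambda$ and every input,

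$$\mathbb E\sum_tF(t)\le R\sum_tc(t)+KN.$$

It is *$R$-competitive for maximum cost* if instead $\mathbb E F_{(1)}\le R\,c_{(1)}+K$. Expectations are over the decoder's random bits, with the input fixed in advance. In these units, the original guarantee for decreasing uncertainty reads $F(t)\le2c(t)+1$.

The next lemma turns a missed opportunity for one label into a lower bound on the hindsight cost of another.

**Lemma 2.** *Let $h\ge0$ and $t+h\le N$. If $f_t(T)\ge x$ for all $T\ge t+h$, then $c(t+h)\ge x-h$. In particular, $c(t+h)\ge c(t)-h$.*

*Proof.* By Lemma 1, $f_{t+h}(T)\ge f_t(T)-h$ for every $T\ge t+h$. □

## 3. Latency-Accuracy Guarantees for Arbitrary Inputs

We consider three kinds of decoder in turn. The first emits labels one at a time and in order, the second emits whole windows, and the third may emit labels out of order.

### 3.1. Online Step

The stopping rule of Narasimhan et al. (2006) is the following.

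> **Online Step.** Emit label $t$ at the first time $T\ge t$ such that $M_T(t)<\lambda(T-t)$ or $T=N$.

By Lemma 1, if the condition holds for one label, it holds for every older label. Labels are therefore emitted in order, and it suffices to test the oldest pending label, repeating the test after each emission.

The rule can decline a modest uncertainty and then face a large one for a long time. The labels that arrive during this period face the large uncertainty too, and they never had the earlier opportunity.

**Theorem 1.** *For every model, input and $\lambda$, Online Step satisfies*

$$F_{(i)}\le4c_{(i)}+2\qquad(1\le i\le N).$$

*Hence it is 4-competitive for both total and maximum cost, and $\|F\|_p\le4\|c\|_p+2N^{1/p}$ for all $p\ge1$.*

*Proof.* Let $h\ge1$ be an integer and suppose that $d(t)\ge2h$. If $h\le T-t<2h$, the label was not emitted at time $T$, so $f_t(T)\ge2(T-t)\ge2h$. If $T-t\ge2h$, latency alone gives $f_t(T)\ge2h$. Lemma 2 now yields $c(t+h)\ge h$. Since $t\mapsto t+h$ is injective,

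$$\#\{t:d(t)\ge2h\}\le\#\{t:c(t)\ge h\}.$$

Take $h=\lfloor c_{(i)}\rfloor+1$. The right side is then less than $i$. Thus all but at most $i-1$ labels have $d(t)\le2h-1\le2c_{(i)}+1$. Finally, $F(t)\le2d(t)$ for every label, by the stopping condition or because $M_N(t)=0$. □

### 3.2. Variable Windows

A window decoder partitions the stream into intervals. When it closes a window $[s,T]$ at time $T$, it picks a state $a$ and emits the ancestors of $a$ throughout the window. Narasimhan et al. (2006) measure the loss by the expected number of disagreements with the path from a state drawn from $\mathsf P_T$. For the best $a$, this is

$$\mathsf{Loss}_T(s)=\min_{a\in S}\sum_{t=s}^T\Big(1-\tilde{\mathsf P}_T\big(t,\mathsf{Anc}_T(t,a)\big)\Big).$$

They suggest reusing the Online Step rule. Their competitive analysis does not carry over directly, because the loss can grow with the window even when no label becomes less certain.

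Their window objective charges only the latency of the oldest label. We charge the latency of every label, which corresponds to the average latency reported in their experiments. A window of length $w=T-s+1$ thus costs

$$\frac{\mathsf{Loss}_T(s)}\lambda+\frac{w(w-1)}2.$$

For window decoders, the benchmark $\sum_tc(t)$ is replaced by $\mathsf{OPT}_{\rm win}$, the least total cost of any partition chosen in hindsight.

> **Balanced Window.** Let $\theta=1/\sqrt2$. Close the current window $[s,T]$ at the first time $T$ such that $\mathsf{Loss}_T(s)\le\theta\lambda(T-s+1)^2$.

The condition always holds at $T=N$.

**Theorem 2.** *For every model, input and $\lambda$, Balanced Window has total cost at most $(3+2\sqrt2)\,\mathsf{OPT}_{\rm win}+N$.*

*Proof.* We first show that for all $s,s'\le T$,

$$\mathsf{Loss}_T(s')\ge\big|[s',T]\cap[s,T]\big|\cdot\frac{\mathsf{Loss}_T(s)}{T-s+1}.\tag{1}$$

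For $s'\le s$, this holds because the summands are nonnegative. For $s'>s$, take the state $a$ that attains $\mathsf{Loss}_T(s')$. Its summands are nondecreasing in $t$ by Lemma 1. Their average over $[s',T]$ is therefore at least their average over $[s,T]$, which proves (1).

Fix an optimal partition. Let $[s,E]$ be a window of the algorithm, of length $w$, and consider its $i$-th label. Let $[s',T]$ be the optimal window containing that label.

- If $T\ge E$, the label has latency at least $w-i$ in the optimal partition.
- If $T<E$, the algorithm did not close its window at $T$. Divide $\mathsf{Loss}_T(s')/\lambda$ equally among the labels of $[s',T]\cap[s,T]$. By (1), each share is at least $\theta(T-s+1)\ge\theta i$.

No loss is divided twice, since $T$ belongs to only one window of the algorithm. The labels of $[s,E]$ therefore account for at least

$$B=\sum_{i=1}^w\min(\theta i,\,w-i)\ \ge\ \frac{\theta w^2}{2(1+\theta)}-\frac14$$

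of the optimal cost. The sum is the trapezoid approximation to $\int_0^w\min(\theta x,w-x)\,dx$. It is exact except on the unit interval containing the corner, where the error is at most $(1+\theta)/8<1/4$.

Let $R=(1+2\theta)(1+\theta)/\theta=3+2\sqrt2$. On this window the algorithm pays at most

$$\left(\theta+\tfrac12\right)w^2-\frac w2\le RB+\frac R4-\frac12\le RB+1.$$

Summing over the windows completes the proof. □

### 3.3. Geometric Budgets

Online Step accepts a total cost of up to twice the age of a label. A better ratio is obtained by raising the acceptable cost in occasional jumps. We use a geometric grid with a random offset, a standard device in online bidding (Chrobak et al., 2008). In bidding, a rejected bid is itself a lower bound on the optimum. Here that is false for the label concerned, and Lemma 2 supplies the lower bound at a different label.

For $U\in[0,1)$, let $x_j=e^{j+U}$ for $j\in\mathbb Z$, and let $\beta_U(a)=\min\{x_j:j\ge0,\ x_j>a\}$.

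> **Geometric Budget.** Emit label $t$ at the first time $T\ge t$ such that $f_t(T)\le\beta_U(T-t)$.

The condition holds at $T=N$. Labels may be emitted out of order.

**Theorem 3.** *The following hold for every model, input and $\lambda$.*

*(a) If $U$ is uniform on $[0,1)$ and shared by all labels, then $\mathbb EF_{(i)}\le e\,(c_{(i)}+1)$ for every $i$.*

*(b) Let $m\ge1$ be an integer. If label $t$ uses $U=(t\bmod m)/m$, the resulting deterministic decoder satisfies $\sum_tF(t)\le e^{1+1/m}\left(\sum_tc(t)+m^2N\right)$.*

*Proof.* Fix $U$ and $j\ge0$, and put $h=\lceil x_{j-1}\rceil$. We claim that for any label using this offset,

$$F(t)>x_j\quad\Longrightarrow\quad t+h\le N\ \text{ and }\ c(t+h)\ge(1-1/e)\,x_j-1.\tag{2}$$

Since $F(t)\le\beta_U(d(t))$, the premise forces $d(t)\ge x_j$, and hence $d(t)\ge h$. At every age in $[h,x_j)$, the budget was $x_j$ and the label was not emitted, so $f_t>x_j$. At all later ages, latency alone gives $f_t\ge x_j$. Lemma 2 now proves (2).

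(a) Let $z=e(c_{(i)}+1)/(e-1)$ and choose $j$ with $x_j=\beta_U(z)$. By (2), every label with $F(t)>x_j$ has $c(t+h)>c_{(i)}$. There are fewer than $i$ such labels, so $F_{(i)}\le\beta_U(z)$. As $z>1$, the variable $\ln(\beta_U(z)/z)$ is uniform on $(0,1]$. Thus $\mathbb E\beta_U(z)=(e-1)z$, as required.

(b) Set $c_{(i)}=0$ for $i>N$, and let $z_i=e(c_{(mi)}+m)/(e-1)$. Suppose that $i$ labels congruent to $r$ modulo $m$ each cost more than $\beta_{r/m}(z_i)$. By (2), there are $i$ positions $u$, pairwise at least $m$ apart, with $c(u)>c_{(mi)}+m-1$.

Since $c(u)\le N-u$, the positions $u,\dots,u+m-1$ all exist. By Lemma 2, each has hindsight cost greater than $c_{(mi)}$. This gives $mi$ such positions, which is impossible. So the $i$-th largest cost in residue class $r$ is at most $\beta_{r/m}(z_i)$.

The numbers $\beta_{r/m}(z_i)$, for $0\le r<m$, are the first $m$ powers of $e^{1/m}$ above $z_i$. Their sum is at most

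$$z_i\sum_{v=1}^me^{v/m}\le z_i\,m\,e^{1/m}(e-1)=e^{1+1/m}\,m\,(c_{(mi)}+m).$$

Now sum over $i\le\lceil N/m\rceil$ and use $\sum_im\,c_{(mi)}\le\sum_tc(t)$. □

## 4. Lower Bounds

In this section $M$ is the classification error, and $\mathsf P_T$ for $T<N$ is either the filtering distribution or the normalized Viterbi scores. All of the examples have two states and strictly positive potentials, and they use small values of $\lambda$.

### 4.1. Prescribing the Uncertainty

Call a sequence $\pi_1,\dots,\pi_{N-1}\in(0,1/(2\lambda)]$, with $\pi_N=0$, a *price sequence*.

**Lemma 3.** *Every price sequence is realized by a two-state model with positive potentials, in the sense that*

$$M_T(t)=\lambda\pi_T,\qquad\mathsf{Loss}_T(s)=\lambda\pi_T(T-s+1)\qquad(s,t\le T).$$

*The input up to time $T<N$ depends only on $\lambda$ and $\pi_1,\dots,\pi_T$.*

*Proof.* Use initial weights $\omega_1(b)$ and potentials $\phi_T(a,b)=\gamma_T^{\mathbf 1\{a\ne b\}}\omega_T(b)$. Choose $\gamma_T>0$ below the ratio of the smaller to the larger Viterbi score at time $T-1$. Then $\mathsf{Prev}_T$ is the identity for every $\omega_T$, so $\tilde{\mathsf P}_T(t,\cdot)=\mathsf P_T$.

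For $T<N$, the ratio $\mathsf P_T(2)/\mathsf P_T(1)$ is a positive multiple of $\omega_T(2)/\omega_T(1)$. We can therefore choose $\omega_T$ so that $\mathsf P_T(2)=\lambda\pi_T\le1/2$. At $T=N$, the uncertainty and the loss both vanish. □

From now on we specify only the prices, taking $\lambda$ small enough for Lemma 3 to apply.

A first example shows why Theorem 1 compares ranks. Offer the price $\pi_1=n$. If a deterministic decoder emits label 1, end the stream at time 2, so that $F(1)=n$ and $c(1)\le1$. Otherwise hold the price at $n^2$ and end at time $n^2+1$, so that $F(1)\ge n^2$ and $c(1)\le n$. No bound of the form $F(1)\le R\,c(1)+K$ is possible.

### 4.2. Deterministic Decoders

The main example is a price that rises and then falls, with its ratio to the elapsed time decreasing very slowly. The stream ends just after the decoder commits to the first label.

**Theorem 4.**

*(a) No deterministic decoder is $R$-competitive for maximum cost with $R<4$, even if it may emit labels out of order.*

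*(b) No deterministic window decoder is $R$-competitive against $\mathsf{OPT}_{\rm win}$ with $R<3+2\sqrt2$.*

*(c) Online Step is not $R$-competitive for total cost with $R<4$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a large integer $n$. Put $\delta=\varepsilon/(1-\varepsilon)$, and on $[0,n]$ define

$$g(y)=n^\varepsilon y^{1-\varepsilon},\qquad z(y)=(y/n)^\delta\in[0,1].$$

Then $g$ is increasing, $g(y)\ge y$, and

$$g^{-1}(y)=y\,z(y),\qquad y=g(y)\,z(y)^{1-\varepsilon}.$$

Offer the prices $\pi_t=g(t)-t$, which are positive for $1\le t<n$ and zero at $t=n$. Let $T\le n$ be the time at which the decoder emits label 1. Modify the input to end at $N=\min(T+1,n)$. This does not change the decoder's behavior up to time $T$. Each label $t\le T$ could have been emitted on arrival or at the end, so

$$c(t)\le\min(g(t),T)-t+1.\tag{3}$$

Also, $c(N)=0$.

(a) Let $y=\min(g(t),T)$. Then $t\ge g^{-1}(y)$, and so

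$$y-t\le y\,(1-z(y))=g(y)\,z(y)^{1-\varepsilon}(1-z(y))\le\kappa_\varepsilon\,g(T),$$

where $\kappa_\varepsilon=\max_{0\le z\le1}z^{1-\varepsilon}(1-z)$. The decoder pays $F(1)=g(T)-1$. Competitiveness therefore implies

$$g(T)-1\le R\,(\kappa_\varepsilon g(T)+1)+K.$$

Since $g(T)\ge n^\varepsilon$, letting $n\to\infty$ gives $R\kappa_\varepsilon\ge1$. As $\varepsilon\to0$, we have $\kappa_\varepsilon\to1/4$.

(b) Write $z=z(T)$. The decoder's first window is $[1,T]$. It costs $A-T/2$, where

$$A=Tg(T)-\frac{T^2}2=T^2\left(z^{\varepsilon-1}-\tfrac12\right)\ge\frac{Tn^\varepsilon}2.$$

Compare it with the partition that uses singleton windows for the labels with $g(t)\le T$, and one window for the rest. The cost of this partition is at most the sum of the right sides of (3) over $t\le T$. Moreover,

$$\sum_{t=1}^T\min(g(t),T)\le T+\int_0^T\big(T-g^{-1}(y)\big)\,dy=T+T^2-\frac{zT^2}{2+\delta}.$$

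It follows that

$$\mathsf{OPT}_{\rm win}\le T^2\left(\frac12-\frac z{2+\delta}\right)+2T\le\mu_\varepsilon A+2T,$$

where

$$\mu_\varepsilon=\max_{0\le z\le1}\frac{z^{1-\varepsilon}\big(1-2z/(2+\delta)\big)}{2-z^{1-\varepsilon}}.$$

Since $N\le2T$ and $A/T\to\infty$ as $n\to\infty$, competitiveness implies $R\mu_\varepsilon\ge1$. As $\varepsilon\to0$, the function being maximized converges uniformly to $z(1-z)/(2-z)$. Its reciprocal is $2/z+1/(1-z)$, whose minimum is $3+2\sqrt2$.

(c) Here we use a different input. Let $n=m^2$ and $N=n+m$. Set $\pi_T=T$ for $T\le n$, and $\pi_{n+j}=n-jm$ for $1\le j\le m$. Online Step emits nothing up to time $n$.

Consider a label $t\le n$. One step before its emission, the price was at least the label's age, and hence at least $n-t$. The price then fell by $m$. So $F(t)\ge2(n-t)-m$, and the total cost is at least $n^2-O(n^{3/2})$. On the other hand, $c(t)\le\min(t,N-t)$ for all $t$, so $\sum_tc(t)\le N^2/4$. Letting $m\to\infty$ proves the claim. □

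### 4.3. Randomized Decoders

Following Yao (1977), we use a random input. We arrange that price plus elapsed time is essentially a martingale, so that no online choice of emission time helps. The martingale makes frequent downward excursions, which can be exploited in hindsight. It is a discrete instance of the construction of Azéma and Yor (1979).

**Theorem 5.** *No decoder, even a randomized one that emits labels out of order, is $R$-competitive for total cost with $R<1/(2\ln2-1)$.*

*Proof.* Fix integers $n$ and $L$. The input is divided into rounds. At time $T$ the price is $L(X_T-j_T)$, where $j_T$ is the current round and $X_T$ is an integer.

Round $j\le n$ starts with a *plateau* of $L$ steps on which $X=2j$. After the plateau, $X$ performs a simple random walk, with one move per time step, until it hits $j$ or $2j+2$. If it hits $j$, that step is the last of the stream. If it hits $2j+2$, the next round begins.

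If the stream survives round $n$, then $X$ stays at $2n+2$. Rounds $n+1,\dots,2n+1$ consist of plateaus only, and round $2n+2$ is a single final step.

The price is thus positive before the last step and zero at it, and $X$ is a bounded martingale. Let $W$ be the number of steps outside plateaus. It has finite mean, and its law does not depend on $L$. By the gambler's ruin formula, round $j\le n+1$ is reached with probability

$$q_j=\prod_{i=1}^{j-1}\frac i{i+2}=\frac2{j(j+1)}.$$

For a label $t$ on plateau $j$ and any $T\ge t$, the latency $T-t$ lies between $L(j_T-j-1)$ and $L(j_T-j+1)+W$. Therefore

$$L(X_T-j-1)\le f_t(T)\le L(X_T-j+1)+W.\tag{4}$$

*The online cost.* Each emission time is a stopping time for the filtration generated by $X$ and the decoder's independent random bits. By optional stopping and (4), a label on plateau $j\le n$ has expected cost at least $L(j-1)$, given that the plateau is reached. Hence

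$$\mathbb E\sum_tF(t)\ge L^2\sum_{j=1}^nq_j(j-1)=L^2\big(2\ln n-O(1)\big).$$

*The hindsight cost.* Condition on reaching round $j\le n/2$, and let $Y_j$ be the minimum of $X$ from the start of that round onward. Then $j\le Y_j\le2j$. Let $y$ be an integer with $j\le y<2j$.

We have $Y_j>y$ exactly when, in each round $i=j,\dots,y$, the walk from $2i$ hits $2i+2$ before $y$. Later rounds impose no condition, since $X\ge i$ throughout round $i$. So

$$\Pr(Y_j>y)=\prod_{i=j}^y\frac{2i-y}{2i+2-y}=\frac{2j-y}{y+2}.$$

Summing over $y$ gives

$$\mathbb E(Y_j-j)\le1+\int_j^{2j}\frac{2j-y}y\,dy=1+(2\ln2-1)\,j.$$

By (4), the plateaus $j\le n/2$ contribute at most

$$L^2\sum_{j\le n/2}q_j\big((2\ln2-1)j+2\big)+nL\,\mathbb EW$$

to $\mathbb E\sum_tc(t)$.

For every other label, we bound $c(t)$ by the price on arrival. The plateaus with $n/2<j\le n$ contribute at most $L^2\sum_{n/2<j\le n}jq_j=O(L^2)$. The later plateaus contribute at most $q_{n+1}(n+1)^2L^2\le2L^2$. The labels outside plateaus contribute at most $(2n+2)L\,\mathbb EW$. Altogether,

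$$\mathbb E\sum_tc(t)\le L^2\big(2(2\ln2-1)\ln n+O(1)\big)+O_n(L),$$

where the $O(1)$ term is bounded by an absolute constant and the constant in $O_n$ depends only on $n$.

Finally, $\mathbb EN=O_n(L)$. Average the competitive inequality over the input and divide by $L^2$. Letting $L\to\infty$ and then $n\to\infty$ gives $R\,(2\ln2-1)\ge1$. □

## 5. Conclusions

When uncertainty is read from a single Viterbi recursion, the Online Step rule needs no assumption on how that uncertainty evolves. Its sorted label costs are within a factor of 4 of the sorted hindsight costs, up to two steps of latency, and no deterministic decoder achieves a smaller factor. The same structure of the back pointers gives the optimal deterministic ratio $3+2\sqrt2$ for window decoding. These guarantees concern the uncertainty measure. How well that measure predicts actual disagreement with the Viterbi path depends on the choice of $\mathsf P_T$.

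Two questions about total cost remain open. We have located the optimal ratio for unrestricted decoders only between $2.588$ and $2.719$. We also do not know whether emitting labels in order forces a larger ratio.
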